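# Smoothing Splines, Shape Restrictions and Pinsker's Bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how far the restriction $m^{(k)}\ge 0$ can lower the minimax integrated squared error over the Sobolev ball $\int (m^{(k)})^2\le A$. This is the borderline case of Mammen & Thomas-Agnan (1999), who showed that the rate is not affected. For regression with Gaussian errors and equidistant design we prove the following. (1) The minimax risk is asymptotically Pinsker's bound with $A$ replaced by $\gamma_kA$, where $1/18<\gamma_k\le 0.93$ for every $k$. (2) For linear estimates the corresponding factor lies between $1/2$ and $1/2+O(k^{-2})$, whereas $\limsup\gamma_k<1/2$. For no $k$ are linear estimates asymptotically minimax. (3) With a suitable penalty weight, the constrained smoothing spline is asymptotically within a factor $100^{1/(2k+1)}$ of the minimax risk. We also prove the conjecture of Mammen & Thomas-Agnan that, for every $k$, constrained and unconstrained smoothing splines differ at first order (Gaussian errors, regular designs, deterministic penalty weights of optimal order). This happens with probability tending to one.

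*Key words:* convexity, linear estimates, minimax lower bounds, monotonicity, Pinsker's constant, smoothing splines

## 1. Introduction

This paper is about the statistical value of knowing that a smooth curve $m$ satisfies $m^{(r)}\ge0$, for example that it is increasing or convex. We observe

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with independent $N(0,\sigma^2)$ errors. The design is $x_i=(i-1/2)/n$, except in proposition 4 and corollary 1. We write $\|\cdot\|$ for the $L_2$-norm and $\|g\|_n^2=n^{-1}\sum g(x_i)^2$.

For an integer $k\ge1$ let $\mathcal H_k$ be the Sobolev space of order $k$ on $[0,1]$, and let $J(m)=\|m^{(k)}\|^2$. For $0\le r\le k$, $A>0$ and $0<D\le\infty$ put

$$\mathcal W_k(A)=\{m\in\mathcal H_k: J(m)\le A\},$$
$$\mathcal M_{k,r}(A,D)=\{m\in\mathcal W_k(A): m^{(r)}\ge0,\ |m^{(r-1)}|\le D\}.$$

The last condition is dropped if $r=0$. The minimax risk of a class $\mathcal M$ is

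$$R_n(\mathcal M)=\inf_{\tilde m_n}\sup_{m\in\mathcal M}E_m\|\tilde m_n-m\|^2,$$

where the estimates may depend on $\mathcal M$ and $\sigma$. We write $R_n^L(\mathcal M)$ if only linear estimates $\sum_iY_iw_{n,i}$, with non-random $w_{n,i}\in L_2$, are admitted.

The smoothing spline $\hat m_n^S$ minimizes

$$\frac1n\sum_{i=1}^n\{Y_i-g(x_i)\}^2+\lambda_nJ(g)\tag{2}$$

over $\mathcal H_k$. The constrained smoothing spline $\hat m^{CS}_{n,D}$ minimizes (2) subject to $g^{(r)}\ge0$ and $|g^{(r-1)}|\le D$.

Mammen & Thomas-Agnan (1999) proved that, for $r\le k$, the squared error of $\hat m^{CS}_{n,D}$ has order $n^{-2k/(2k+1)}$, and that no estimate has a better rate. For $r<k$ and $m^{(r)}>0$ they showed that the two splines agree with probability tending to one. For $r=k=2$ they found a first order difference with positive probability, and they conjectured the same for all $r=k$.

What can still be improved is the constant. Without shape restrictions it is known from Pinsker (1980) and Nussbaum (1985):

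$$R_n(\mathcal W_k(A))\sim R^L_n(\mathcal W_k(A))\sim\Gamma_n(A):=\{(2k+1)A\}^{1/(2k+1)}\Big\{\frac{k\sigma^2}{\pi(k+1)n}\Big\}^{2k/(2k+1)}.\tag{3}$$

Earlier results on the effect of order restrictions in smooth classes are negative. See Kiefer (1982) for rates, and Efromovich (2001) for the constant in density estimation. It is well known that enforcing a true restriction in the metric of the loss does no harm; see e.g. Chen *et al.* (2021) and, in fixed dimension, Freyberger & Kappenberg (2026). This does not tell whether the minimax constant changes.

We show that it does change when $r=k$, and we bound the change from both sides, uniformly in $k$. These results are in section 2. Section 3 settles the conjecture and bounds the possible improvement over the constrained smoothing spline. All proofs are collected in section 4.

## 2. Minimax constants

We begin with $r<k$. The following is the regression counterpart of the finding of Efromovich (2001), and is included only for comparison.

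**Proposition 1**

*For $0\le r<k$, $A>0$ and $0<D\le\infty$, we have $R_n(\mathcal M_{k,r}(A,D))\sim\Gamma_n(A)$.*

The reason is that a polynomial of degree $r$ moves the least favourable functions into the constrained set without changing $J$. For $r=k$ this shift has a price. Our main result shows that the price cannot be avoided, and that it is bounded.

**Proposition 2**

*For each $k\ge1$ there is a number $\gamma_k$, depending only on $k$, such that for all $A>0$ and $\sqrt A/2\le D\le\infty$*

$$R_n(\mathcal M_{k,k}(A,D))\sim\Gamma_n(\gamma_kA).\tag{4}$$

*These numbers satisfy*

$$1/18<\gamma_k\le0.93\quad\text{for all }k\tag{5}$$

*and*

$$\limsup_{k\to\infty}\gamma_k<1/2.\tag{6}$$

Thus monotonicity for $k=1$, convexity for $k=2$, and so on, are worth as much as multiplying the sample size by $\gamma_k^{-1/(2k)}$. The relative reduction of the risk has exact order $1/k$. We do not determine the values of $\gamma_k$.

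The lower bound in (5) asks for a risk bound that is accurate to a factor $1-O(1/k)$. A hypercube argument that loses a fixed factor in the risk would give only an exponentially small bound for $\gamma_k$. We use instead a feature of Pinsker's Gaussian prior: under it, $m^{(k)}$ is a narrow band process whose envelope varies about $k$ times more slowly than the process itself. Conditioning on a bounded envelope therefore costs little.

For linear estimates the limit of the possible gain can be identified.

**Proposition 3**

*For $k\ge1$ and $A>0$,*

$$\{1+o(1)\}\Gamma_n(A/2)\le R_n^L(\mathcal M_{k,k}(A,\infty))\le\{1+o(1)\}\Gamma_n(\bar\gamma_kA),$$

*where $\bar\gamma_1=0.93$, $\bar\gamma_2=0.87$ and*

$$\bar\gamma_k=\big(\tfrac12+1.8^{-2k}\big)\exp\{\pi^2/(k+2)^2\}\le0.79\quad\text{for }k\ge3.$$

So Pinsker's bound is already beaten by linear estimates, which do not enforce the restriction. They use it only through the fact that a non-negative function has non-negative autocorrelations.

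## 3. Constrained and unconstrained estimates

From now on $h=n^{-1/(2k+1)}$, and $\mathcal P$ is the space of polynomials of degree less than $k$. Distances are taken in $L_2$. For $B>0$ put

$$\mathcal C_B=\{g\in\mathcal H_k: g^{(k)}\ge0,\ \operatorname{dist}(g,\mathcal P)\le B\}.$$

The argument of Mammen & Thomas-Agnan (1999) for $k=2$ rests on the equivalent kernel of the cubic spline. No such representation is needed. Every linear estimate with bias of optimal order violates the restriction at first order.

**Proposition 4**

*Assume (1) for a design with at most $C_0nh$ points in each interval of length $h$, where $C_0$ is fixed. Let $\tilde m_n$ be linear estimates such that, for some $A,D>0$,*

$$\sup_{m\in\mathcal M_{k,k}(A,D)}\|E_m\tilde m_n-m\|=O(h^k).\tag{7}$$

*Then for each $B>0$ there is a $\delta>0$ such that, for $n$ large enough,*

$$\sup_mP_m\{\operatorname{dist}(\tilde m_n,\mathcal C_B)\le\delta h^k\}\le e^{-\delta/h}.$$

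*The supremum is over all regression functions.*

This gives the conjecture, in a form that is stronger than the original statement also for $k=2$.

**Corollary 1**

*Let $r=k\ge1$ and $0<D\le\infty$. Assume (1) with $m\in\mathcal M_{k,k}(A,D)$ for some $A$. Suppose that the empirical distribution function of the design satisfies $\sup|F_n-F|=o(h)$, where $F$ has a density on $[0,1]$ that is bounded away from $0$ and $\infty$. If $\lambda_n$ is deterministic and of exact order $h^{2k}$, then for some $\delta>0$*

$$P\{\|\hat m^{CS}_{n,D}-\hat m_n^S\|_n>\delta n^{-k/(2k+1)}\}\to1.$$

We return to the equidistant design. The other half of (3), the optimality of linear estimates, also fails for every $k$.

**Corollary 2**

*For $k\ge1$, $A>0$, $0<D\le\infty$ and $\mathcal M=\mathcal M_{k,k}(A,D)$, we have $\limsup_n R_n(\mathcal M)/R_n^L(\mathcal M)<1$.*

Finally, the lower bound in (5) limits what any method can gain over the constrained smoothing spline.

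**Proposition 5**

*Let $r=k\ge1$, $\sqrt A/2\le D\le\infty$ and $\mathcal M=\mathcal M_{k,k}(A,D)$. For a suitable deterministic $\lambda_n$, depending on $A$, $\sigma$ and $k$,*

$$\limsup_{n\to\infty}\ \frac{\sup_{m\in\mathcal M}E_m\|\hat m^{CS}_{n,D}-m\|^2}{R_n(\mathcal M)}\le100^{1/(2k+1)}.$$

We leave open whether some choice of $\lambda_n$ makes this ratio tend to one.

## 4. Proofs

The letters $c$ and $C$ denote positive constants whose values may change. Put $\tau=\sigma/\sqrt n$ and

$$p_k=\int_0^1(1-\omega^k)^2d\omega=\frac{2k^2}{(k+1)(2k+1)}.$$

For $\beta,V>0$, differentiation gives

$$\min_{T>0}\{\beta AT^{-2k}+\tau^2TV/\pi\}=\Gamma_n\big(\beta(V/p_k)^{2k}A\big).\tag{8}$$

For a subset $\Theta$ of a Hilbert space, $\rho(\Theta)$ is the minimax squared error for estimating $f\in\Theta$ from $f$ plus standard white noise. It is monotone in $\Theta$ and invariant under translations. For relatively compact sets it is the supremum of the Bayes risks, by the minimax theorem. For such sets, product priors give $\rho(\Theta_1\times\Theta_2)\ge\rho(\Theta_1)+\rho(\Theta_2)$.

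Let $R_n^*(\mathcal M)=\tau^2\rho(\mathcal M/\tau)$ be the minimax risk in white noise of level $\tau$ on $[0,1]$. The substitution $m(x)=\tau T^{1/2}f(Tx)$ leads to standard white noise on $[0,T]$ and divides all risks by $\tau^2$. It turns $J(m)\le A$ into

$$\int_0^T(f^{(k)})^2\le\alpha T,\qquad\alpha=A\tau^{-2}T^{-2k-1}.\tag{9}$$

Let $\bar m$ be the step function with value $m(x_i)$ on $((i-1)/n,i/n]$, and define $\bar Y$ and $\bar\epsilon$ likewise. Then $\|m-\bar m\|\le\|m'\|/n$. Let $\hat p$ be the least squares fit to the data from $\mathcal P$, and put $\hat e=\hat p-\bar{\hat p}$. The function $\hat p-m$ is unchanged when an element of $\mathcal P$ is added to $m$. Hence $E\|(\hat p-m)'\|^2$ is bounded on $\mathcal W_k(A)$, and

$$\sup_{m\in\mathcal W_k(A)}E\|\hat e-(m-\bar m)\|^2=O(n^{-2}).\tag{10}$$

The next two lemmas are proved at the end of the section.

**Lemma 1**

*Given $\eta>0$ and $d\ge1$, there is a $C$ such that the following holds for all $L\ge2$. Let $\mathcal V$ be a subspace of dimension at most $d$. Let $\Theta_j$ be at most $L^d$ convex subsets of the ball $\{\|f\|\le L^d\}$. If each point of $\Theta$ is within $1/L$ of a point of $\mathcal V+\bigcup_j\Theta_j$, then*

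$$\rho(\Theta)\le(1+\eta)\max_j\rho(\Theta_j)+C\log L.$$

**Lemma 2**

*Let $\mathcal N\subset\mathcal W_k(A)$ be convex and bounded in $L_2$, and let $\mathcal N\subset\mathcal M\subset\mathcal N+\mathcal P$. If $nR_n^*(\mathcal N)/\log n\to\infty$, then $R_n(\mathcal M)\sim R_n^*(\mathcal N)$.*

*Proof of proposition 1.* The upper bound follows from (3). Let $\mathcal E$ be the set of functions in the periodic Sobolev ball $\{J\le A\}$ whose Fourier coefficients vanish for $|j|<j_0$. Omitting finitely many coefficients changes the minimax risk by $O(1/n)$. So $R_n^*(\mathcal E)\sim\Gamma_n(A)$ by Pinsker's theorem.

Put $\eta=\min(1,D/2)$. If $j_0$ is large, the Cauchy–Schwarz inequality gives $|u^{(s)}|\le\eta$ for all $u\in\mathcal E$ and $s<k$. Hence $\mathcal N=\eta x^r/r!+\mathcal E$ is contained in $\mathcal M_{k,r}(A,D)$. Apply lemma 2 with $\mathcal M=\mathcal N$. ∎

*Proof of proposition 2.* We show first that a limit exists in the white noise model. Let $\Theta_T$ be the set of functions on $[0,T]$ with

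$$f(0)=\dots=f^{(k-1)}(0)=0,\qquad f^{(k)}\ge0,\qquad\int_0^T(f^{(k)})^2\le T.$$

Let $\Theta_T(v)$ be the convex subset on which the end vector $(f(T),\dots,f^{(k-1)}(T))$ equals $v$. Put $\varphi(T)=\sup_v\rho(\Theta_T(v))$.

Take $f_1\in\Theta_{T_1}(v_1)$ and $f_2\in\Theta_{T_2}(v_2)$, and concatenate their $k$th derivatives. This defines an element of $\Theta_{T_1+T_2}$. It equals $f_1$ on the first interval. On the second it equals a shift of $f_2$ plus a polynomial determined by $v_1$. Its end vector depends only on $v_1$ and $v_2$. Therefore

$$\varphi(T_1+T_2)\ge\varphi(T_1)+\varphi(T_2).$$

Since $\varphi\ge0$, Fekete's lemma shows that $\varphi(T)/T$ has a limit in $[0,\infty]$.

Next we remove the condition on the end vector. Let $f\in\Theta_T$, $T\ge4$ and $\delta=T^{-k-2}$. For any measurable $q$ with $|q|\le1/2$, the function

$$(1-\delta)f^{(k)}+\delta(1/2+q)$$

is the $k$th derivative of some $f_q\in\Theta_T$, and $\|f_q-f\|\le2\delta T^{k+1/2}\le1/T$. As $q$ varies, the vectors $\big(\int_0^T(T-t)^jq(t)\,dt/j!\big)_{0\le j<k}$ cover a cube $[-c,c]^k$. For $T=1$ this holds because they form a symmetric convex set that spans $\mathbb R^k$. By dilation it holds for $T\ge1$ with the same $c$.

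So $q$ can be chosen such that the end vector of $f_q$ lies in $c\delta\mathbb Z^k$. The coordinates of end vectors are bounded by $T^k$, so the number of lattice points needed is polynomial in $T$. Lemma 1, with $L=T$ and $\mathcal V=\mathcal P$, gives for every $\eta>0$

$$\varphi(T)\le\rho(\Theta_T)\le\rho(\Theta_T+\mathcal P)\le(1+\eta)\varphi(T)+C\log T.$$

Let $\mathcal N$ consist of the $m\in\mathcal M_{k,k}(A,\infty)$ with $m(0)=\dots=m^{(k-1)}(0)=0$. Use (9) with $\alpha=1$. It follows that $R_n^*(\mathcal N)/\Gamma_n(A)$ and $R_n^*(\mathcal M_{k,k}(A,\infty))/\Gamma_n(A)$ have a common limit, which depends only on $k$. We call it $\gamma_k^{1/(2k+1)}$. We show below that

$$\gamma_k>1/18.\tag{11}$$

On $\mathcal N$ we have $0\le m^{(k-1)}\le\sqrt A$. So for $D\ge\sqrt A/2$ a translate of $\mathcal N$ by an element of $\mathcal P$ lies in $\mathcal M_{k,k}(A,D)$. Lemma 2 transfers the limit to $R_n$, and proposition 3 shows that $\gamma_k\le0.93$. This gives (4) and (5). Claim (6) is proved after proposition 3.

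For (11) we use the following bound. Bayes risks of priors that are close to a Gaussian law in Kullback–Leibler divergence have been studied by Fauss *et al.* (2018). The form needed here has a short direct proof.

**Lemma 3**

*Let $X\in\mathbb R^d$ have independent $N(0,s_i)$ coordinates, and put $\ell_i=s_i/(1+s_i)$. If $P(X\in\Theta)=e^{-\Delta}$, then*

$$\rho(\Theta)\ge\sum\ell_i^2+\frac78\sum\ell_i(1-\ell_i)-4\Delta.$$

*Proof of (11).* Put

$$a=\frac1\pi\int_0^1\omega^k(1-\omega^k)\,d\omega=\frac{k}{\pi(k+1)(2k+1)}.$$

Choose $T$ such that $\alpha=13.2\,a$ in (9). Then

$$\tau^2(2k+1)aT=\Gamma_n(A/13.2).\tag{12}$$

Consider the frequencies $\omega_j=2\pi j/T$ in $(0,1)$. Give the orthonormal functions $\sqrt{2/T}\cos\omega_jt$ and $\sqrt{2/T}\sin\omega_jt$ independent $N(0,\omega_j^{-k}-1)$ coefficients, and call the sum $X(t)$. This is Pinsker's prior. It has $\ell_j=1-\omega_j^k$, and each frequency occurs twice. So the two sums in lemma 3 are asymptotic to $2kaT$ and $aT$, respectively.

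Put $w_j=\omega_j^k(1-\omega_j^k)$. We can write $X^{(k)}=\operatorname{Re}Z$ with

$$Z(t)=\sum_j(2w_j/T)^{1/2}\zeta_je^{i\omega_jt}.$$

Here the real and imaginary parts of the $\zeta_j$ are independent standard normal, and they are linear in the coefficients of $X$. The variance of $X^{(k)}(t)$ is $a_T=2\sum w_j/T$, which tends to $a$.

Let $b_T^2$ be the variance of the distribution with mass proportional to $w_j$ at $\omega_j$. The limiting distribution has $l$th moment $(k+1)(2k+1)/\{(k+1+l)(2k+1+l)\}$. Hence

$$b_T^2\to\frac{(2k+1)(5k+7)}{4(k+2)^2(k+3)(2k+3)}\le\frac5{4(k+2)^2}\le5\pi^2a^2.$$

The normalized envelope $|Z(t)|/\sqrt{a_T}$ has density $ue^{-u^2/2}$. By Rice's formula for envelopes (Cramér & Leadbetter, 1967, ch. 11), its expected number of upcrossings of the level $u$ per unit time is $(2\pi)^{-1/2}b_Tue^{-u^2/2}$. Take $u=\sqrt{12}$. Since $\sqrt{30\pi}\,e^{-6}<0.0241$, this number is at most $a/40$ for large $T$. So for any interval $I$ of length $4/a$,

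$$P\Big\{\sup_I|Z|\le\sqrt{12a_T}\Big\}\ge1-e^{-6}-0.1\ge e^{-0.11}.$$

Also $P\{\int_0^T(X^{(k)})^2\le1.1\,aT\}\to1$, because the integral has mean $a_TT$ and variance $O(T)$.

All these events are closed, convex and symmetric in the coefficients. For such sets, the centred Gaussian measure of an intersection is at least the product of the measures (Royen, 2014). We cover $[0,T]$ by $\lceil aT/4\rceil$ intervals and conclude that

$$\Theta=\Big\{\sup_{[0,T]}|Z|\le\sqrt{12a_T},\ \int_0^T(X^{(k)})^2\le1.1\,aT\Big\}$$

has probability $e^{-\Delta}$ with $4\Delta\le0.11\,aT+O(1)$. By lemma 3, $\rho(\Theta)\ge(2k+3/4)aT$ for large $T$.

For $X\in\Theta$ put $f(t)=\sqrt{12a_T}\,t^k/k!+X(t)$. Then $f^{(k)}\ge0$. Since $X^{(k)}$ integrates to zero, we have for large $T$

$$\int_0^T(f^{(k)})^2\le(12a_T+1.1a)T\le\alpha T.$$

So a translate of $\Theta$ lies in the rescaled class. By (12) and Bernoulli's inequality,

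$$\gamma_k\ge\frac1{13.2}\Big\{1-\frac1{4(2k+1)}\Big\}^{2k+1}\ge\frac{0.75}{13.2}>\frac1{18}.\qquad∎$$

*Proof of lemma 3.* Let $Y=X+\xi$ with independent standard normal $\xi$, and let $\Lambda=\operatorname{diag}(\ell_i)$. Let $Q$ be the law $P$ conditioned on $X\in\Theta$.

Under $P$ the posterior is $N(\Lambda Y,\Lambda)$. Let $p(Y)$ be its mass on $\Theta$. Under $Q$ the posterior is this normal law conditioned on $\Theta$. The density of $Y$ under $Q$ relative to $P$ is $e^\Delta p(Y)$. Since divergences are non-negative, $E_Q\log\{1/p(Y)\}\le\Delta$.

Put $v=E_Q(X\mid Y)-\Lambda Y$. Jensen's inequality and $\Lambda\le I$ give

$$e^{\|v\|^2}\le E_Q\big(e^{\langle v,X-\Lambda Y\rangle}\mid Y\big)\le e^{\|v\|^2/2}/p(Y).$$

Thus $E_Q\|v\|^2\le2\Delta$. With $G=\sum(1-\ell_i)^2X_i^2$, the Bayes risk under $Q$ is

$$E_Q\|X-\Lambda Y\|^2-E_Q\|v\|^2\ge\sum\ell_i^2+E_QG-2\Delta.$$

By Jensen's inequality again,

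$$e^{-E_QG/2}\le e^\Delta E_Pe^{-G/2}=e^\Delta\prod\{1+\ell_i(1-\ell_i)\}^{-1/2}.$$

The lemma follows, because $\log(1+w)\ge7w/8$ on $[0,1/4]$. ∎

*Proof of proposition 3.* Take a linear estimate with finite maximal risk. Its variance does not depend on $m$. Its bias must vanish on $\mathcal P$, so it is a linear function $Ug$ of $g=m^{(k)}$. Let $\beta A$ be the maximal squared bias over $\mathcal M_{k,k}(A,\infty)$. Splitting an arbitrary $g$ into positive and negative parts, we get

$$\|Ug\|\le\sqrt\beta\,(\|g_+\|+\|g_-\|)\le\sqrt{2\beta}\,\|g\|.$$

Hence $R_n^L(\mathcal M_{k,k}(A,\infty))\ge R_n^L(\mathcal W_k(A/2))$, and (3) gives the lower bound.

For the upper bound we add a non-negative term to the squared bias before taking a supremum over frequencies. This device is familiar from the linear programming bounds of Delsarte (1973).

**Lemma 4**

*Let $\theta\ge0$ be continuous on $[0,\infty)$, with $\theta(\omega)=\omega^{-k}$ for $\omega\ge1$. Suppose that for some $\nu,t\ge0$*

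$$\theta(\omega)^2+\nu\cos t\omega\le\beta\quad\text{for all }\omega\ge0.\tag{13}$$

*Put $V=\int_0^1\{1-\omega^k\theta(\omega)\}^2d\omega$. Then*

$$R_n^L(\mathcal M_{k,k}(A,\infty))\le\{1+o(1)\}\Gamma_n\big(\beta(V/p_k)^{2k}A\big).$$

For $k=1,2$ take $t=3\pi/2$, and $\theta(\omega)=1-\frac16\cos t\omega$ on $[0,1]$. For $\omega=1+x\ge1$,

$$\tfrac16\cos t\omega=\tfrac16\sin tx\le\min(\pi x/4,1/6)\le x/(1+x)=1-1/\omega.$$

So $\theta\le1-\frac16\cos t\omega$ everywhere, and (13) holds with $\nu=1/3$ and $\beta=37/36$. Moreover,

$$V=p_k+\frac13\int_0^1\omega^k(1-\omega^k)\cos t\omega\,d\omega+\frac1{36}\int_0^1\omega^{2k}\cos^2t\omega\,d\omega.$$

For $k=1$ the integrals equal $-t^{-2}-2t^{-3}<-0.064$ and $1/6-1/(9\pi^2)$, so $V<0.317$. For $k=2$ the first equals $-10t^{-3}+24t^{-5}<-0.085$ and the second is at most $1/5$, so $V<0.511$. Since $p_1=1/3$ and $p_2=8/15$, we get $\beta(V/p_k)^{2k}<\bar\gamma_k$ in both cases.

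For $k\ge3$ take $t=\pi$, $\nu=1/2$, and $\theta(\omega)=\sin(\pi\omega/2)$ on $[0,1]$. The left side of (13) is then $1/2+\theta^2-\sin^2(\pi\omega/2)$. On $[1,1.8]$ we have $\omega^{-2}\le\sin(\pi\omega/2)$, because the difference of the two sides is concave and has the right sign at both end points. So (13) holds with $\beta=1/2+1.8^{-2k}$. From $1-\sin(\pi\omega/2)\le\pi^2(1-\omega)^2/8$ we get

$$V-p_k\le\frac{\pi^2}4\int_0^1\omega^k(1-\omega)^2d\omega=\frac{\pi^2}{2(k+1)(k+2)(k+3)}.$$

Consequently

$$2k\log\frac V{p_k}\le\frac{\pi^2(2k+1)}{2k(k+2)(k+3)}\le\frac{\pi^2}{(k+2)^2}.\qquad∎$$

*Proof of lemma 4.* Lowering $\theta$ near $0$ preserves (13) and changes $V$ arbitrarily little. So we may assume $\theta(0)=0$. Let $K$ and $b$ be the real $L_2$ functions with Fourier transforms

$$\hat K(\omega)=1-|\omega|^k\theta(|\omega|),\qquad\hat b(\omega)=\{1-\hat K(\omega)\}/(i\omega)^k.$$

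Then $\|K\|^2=V/\pi$ and $b^{(k)}=\delta_0-K$, where $\delta_0$ is the unit mass at $0$. Also $b^{(j)}\in L_2$ for $j<k$. The function $\hat b$ is bounded and uniformly continuous, with $|\hat b(\omega)|=\theta(|\omega|)$.

Let $0\le\chi\le1$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Put $b_R=b\,\chi(\cdot/R)$. By Leibniz' rule, $b_R^{(k)}=\delta_0-K_R$, where $K_R$ is supported in $[-R,R]$ and tends to $K$ in $L_2$. Also $\hat b_R\to\hat b$ uniformly, since $\hat b_R$ is the convolution of $\hat b$ with an approximate identity. Given $\eta>0$, we thus have for all large $R$

$$|\hat b_R(\omega)|^2+\nu\cos t\omega\le\beta+\eta,\qquad\|K_R\|^2\le V/\pi+\eta.$$

Define an operator $\mathcal S$ on $L_2[0,T]$ as follows. On $[R,T-R]$ let $\mathcal Sf=K_R*f$. On the two end intervals let $\mathcal Sf$ be the projection onto piecewise polynomials of degree less than $k$. The partition is independent of $T$, and so fine that the squared error there is at most $\eta\|f^{(k)}\|^2$.

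Suppose $g=f^{(k)}\ge0$, and extend $g$ by zero. On $[R,T-R]$ we have $f-\mathcal Sf=b_R*g$. Parseval's identity gives

$$\|b_R*g\|^2\le(\beta+\eta)\|g\|^2-\nu\int g(x)g(x+t)\,dx\le(\beta+\eta)\|g\|^2.$$

Therefore, with $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,

$$\|f-\mathcal Sf\|^2\le(\beta+2\eta)\|f^{(k)}\|^2,\qquad\|\mathcal S\|_{HS}^2\le(V/\pi+\eta)T+O(1).\tag{14}$$

The operator norm of $\mathcal S$ is bounded in $T$.

Let $T$ be the minimizer in (8), and transfer $\mathcal S$ to $[0,1]$. Consider the linear estimate $\mathcal S(\bar Y+\hat e)$. By (10), its mean squared distance from $\mathcal S(m+\bar\epsilon)$ is $O(n^{-2})$. The covariance operator of $\bar\epsilon$ is at most $\tau^2I$. So the maximal risk is at most

$$\{1+o(1)\}\{(\beta+2\eta)AT^{-2k}+\tau^2T(V/\pi+\eta)\}.$$

Let $\eta\to0$ and use (8). ∎

*Proof of (6).* Fix $k\ge3$, and take $\theta,\beta,V,T$ and $\mathcal S$ as above. We work in standard white noise on $[0,T]$. In (9) we now have $\alpha=V/(2k\pi\beta)\le1/(\pi k)$. Let $\tilde f$ be the result of applying $\mathcal S$ to the observation. By (14), its maximal risk is at most $\{r_k+3\eta+o(1)\}T$, where

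$$r_k=\beta\alpha+V/\pi\le1,\qquad\tau^2Tr_k\le\Gamma_n(\bar\gamma_kA).$$

We show that projecting $\tilde f$ onto the class gains at least $cT/k$, with an absolute constant $c$.

Let $\kappa(x)$ be the product of $1+\cos x$ and the Fejér density whose Fourier transform is $(1-k|\omega|)_+$. Then $\kappa\ge0$, $\int\kappa=1$ and

$$|\omega^k\hat\kappa(\omega)|\le\tfrac12(1+1/k)^k<3/2.$$

Put $\kappa_R=\kappa\,\chi(\cdot/R)$. All derivatives of $\kappa$ are integrable, so $\kappa_R^{(k)}\to\kappa^{(k)}$ in $L_1$. For large $R$, convolution with $\kappa_R^{(k)}$ therefore has norm at most $2$ on $L_2$. It maps each member of the class to a function that is non-negative on $I=[2R,T-2R]$. Hence the squared distance of $\tilde f$ from the class is at least $\frac14\int_I(Z_-)^2$, where $Z=\kappa_R^{(k)}*\tilde f$.

On $I$ the process $Z$ is Gaussian with variance $\|\kappa_R^{(k)}*K_R\|^2$. As $R\to\infty$ this tends to $\pi^{-1}\int_0^1\omega^{2k}\hat\kappa^2\hat K^2d\omega$. On $[1-1/(2k),1-1/(4k)]$ we have $\omega^k\ge1/2$, $\hat\kappa\ge1/4$ and $\hat K\ge1-e^{-1/4}$. So for large $R$ the variance is at least $c_0/k$, with $c_0$ absolute.

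The mean of $Z$ is $\kappa_R*f^{(k)}+\kappa_R^{(k)}*(\mathcal Sf-f)$. By (14), for small $\eta$ its squared norm on $I$ is at most $9\alpha T\le3T/k$. Thus the mean is at most $3/\sqrt k$ outside a set of measure $T/3$. It follows that $\frac14E\int_I(Z_-)^2\ge cT/k$ for large $T$, uniformly over the class, with an absolute $c\in(0,1)$.

The class is closed and convex, so projection onto it lowers the squared error by at least the squared distance. Let $T\to\infty$ and then $\eta\to0$. Since $r_k\le1$, we obtain

$$\gamma_k\le\bar\gamma_k(1-c/k)^{2k+1}\le e^{-2c}\bar\gamma_k.$$

As $\bar\gamma_k\to1/2$, this proves (6). ∎

*Proof of proposition 4.* Choose a smooth $\phi\ge0$ with support in $(0,1)$ such that $\psi=(-1)^k\phi^{(k)}$ has norm one. Put $N=\lfloor\eta/h\rfloor$ and $w=1/(2N)$, where $\eta\le1/2$ is fixed below. The functions

$$\psi_j(x)=w^{-1/2}\psi\{(x-1/4)/w-j+1\},\qquad j=1,\dots,N,$$

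are orthonormal and have disjoint supports in $[1/4,3/4]$. Let $Ug=(\langle g,\psi_j\rangle)_j$, and write $U\tilde m_n=WY$ with an $N\times n$ matrix $W$. Put $G=(\psi_j(x_i))_{i,j}$ and $M=WG$.

We show first that (7) forces $M$ to be close to the identity. For small $c_1,c_2$, independent of $\eta$, all the functions

$$c_1x^k+c_2w^{k+1/2}\sum_j\vartheta_j\psi_j,\qquad\vartheta\in\{-1,1\}^N,$$

lie in $\mathcal M_{k,k}(A,D)$. The image under $U$ of the bias is a fixed vector plus $c_2w^{k+1/2}(M-I)\vartheta$. Average its squared norm over $\vartheta$ and use (7). This gives $\|M-I\|_{HS}^2\le C\eta^{2k}N$, with $C$ independent of $\eta$. Fix $\eta$ such that the bound is at most $N/32$.

A unit eigenvector $v$ of $MM^T$ with eigenvalue below $1/4$ has $\|(M^T-I)v\|\ge1/2$. So there are at most $N/8$ such eigenvalues. Hence $MM^T\ge Q/4$ for an orthogonal projection $Q$ of rank at least $7N/8$. At most $N/4$ diagonal entries of $Q$ are below $1/2$.

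The design condition and the disjoint supports give $GG^T\le CnI$. So $Z=\sqrt n\,U\tilde m_n$ has covariance $n\sigma^2WW^T\ge s^2Q$, for a constant $s>0$. Whatever $m$ is, $Z$ is therefore distributed as $Z'+sQ\xi$, with $\xi$ standard normal and independent of $Z'$.

Now let $g\in\mathcal C_B$. Integration by parts against a fixed smooth bump gives $\int_{1/4}^{3/4}g^{(k)}\le CB$. Also,

$$\langle g,\psi_j\rangle=w^{k-1/2}\int g^{(k)}(x)\,\phi\{(x-1/4)/w-j+1\}\,dx\ge0.$$

Since $\sqrt n\,w^{k+1/2}$ is bounded, $\sqrt n\,Ug$ lies in a simplex

$$\Sigma=\Big\{y\in\mathbb R^N: y_j\ge0,\ \sum y_j\le C_1N\Big\}.$$

Condition on $Z'=z$ and put $\Phi(\xi)=\operatorname{dist}(z+sQ\xi,\Sigma)$. We claim that $E\Phi^2\ge cN$, with $c$ independent of $z$. There are two cases.

(a) At least $N/2$ coordinates of $z$ are at most $4C_1+1$. At least $N/4$ of these have $Q_{jj}\ge1/2$. For each such $j$, the negative part of $z_j+s(Q\xi)_j$ has second moment bounded away from zero. The claim follows, because $\Sigma$ lies in the positive orthant.

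(b) More than $N/2$ coordinates of $z$ exceed $4C_1+1$. A point of $\Sigma$ has at most $N/4$ coordinates above $4C_1$, so $\Phi(0)\ge\sqrt N/2$. The claim follows from Jensen's inequality, because $\Phi$ is convex.

The function $\Phi$ is Lipschitz with constant $s$. Hence $\operatorname{var}\Phi\le s^2$, and $E\Phi\ge2c'\sqrt N$ for some $c'>0$ and all large $n$. Gaussian concentration gives

$$P(\Phi\le c'\sqrt N)\le\exp\{-c'^2N/(2s^2)\}.$$

Finally, $\operatorname{dist}(\tilde m_n,\mathcal C_B)\ge n^{-1/2}\operatorname{dist}(Z,\Sigma)$, and $\sqrt{N/n}$ has exact order $h^k$. ∎

*Proof of corollary 1.* We use the interpolation inequality (Adams, 1975)

$$h^{2j}\|g^{(j)}\|^2\le C\{\|g\|^2+h^{2k}J(g)\},\qquad0\le j\le k.\tag{15}$$

Integration by parts and (15) give, uniformly in $g\in\mathcal H_k$,

$$\Big|\|g\|_n^2-\int g^2dF\Big|\le2\sup|F_n-F|\,\|g\|\,\|g'\|\le o(1)\{\|g\|^2+h^{2k}J(g)\}.\tag{16}$$

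In particular,

$$\|g\|^2\le C\|g\|_n^2+o(h^{2k})J(g).\tag{17}$$

Give $\mathcal H_k$ the Hilbert norm $\|g\|_\lambda^2=\|g\|_n^2+\lambda_nJ(g)$, and let $K_x$ represent evaluation at $x$. From $\sup g^2\le\|g\|^2+2\|g\|\|g'\|$, (15) and (17), we get $\|K_x\|_\lambda^2\le C/h$.

The smoothing spline for data $y$ is $Sy=n^{-1}\sum y_iK_{x_i}$. Therefore

$$\langle Sm-m,g\rangle_\lambda=-\lambda_n\langle m^{(k)},g^{(k)}\rangle,\qquad E\|S\epsilon\|_\lambda^2=\frac{\sigma^2}{n^2}\sum_i\|K_{x_i}\|_\lambda^2=O(h^{2k}).\tag{18}$$

The first identity gives $\|Sm-m\|_\lambda^2\le\lambda_nJ(m)$. With (17) this shows that $\hat m_n^S$ satisfies (7). The design condition of proposition 4 holds as well. Moreover, $E\|\hat m_n^S-m\|_\lambda^2=O(h^{2k})$ uniformly on $\mathcal W_k(A)$.

Criterion (2) equals $\|g-\hat m_n^S\|_\lambda^2$ plus a term free of $g$. So $\hat m^{CS}_{n,D}$ is the projection of $\hat m_n^S$ onto the constrained set in this norm; this is proposition 5 of Mammen & Thomas-Agnan (1999). The set contains $m$, so $g=\hat m^{CS}_{n,D}-\hat m_n^S$ satisfies $\|g\|_\lambda=O_P(h^k)$.

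It follows that $J(g)=O_P(1)$. It also follows that $\hat m^{CS}_{n,D}\in\mathcal C_B$ with probability tending to one, where $B=\|m\|+1$. By proposition 4 and (17), with probability tending to one,

$$\delta^2h^{2k}<\|g\|^2\le C\|g\|_n^2+o_P(h^{2k}).$$

This proves the corollary, with a smaller $\delta$. ∎

*Proof of corollary 2.* By (3), $R_n^L(\mathcal M)=O(h^{2k})$. Take linear estimates whose maximal risk is at most $R_n^L(\mathcal M)+1/n$. They satisfy (7). The set $\mathcal M$ is closed and convex in $L_2$, and it lies in $\mathcal C_B$ for $B=\sqrt A$. By proposition 4, for large $n$, projection onto $\mathcal M$ lowers the risk at every $m\in\mathcal M$ by at least $\delta^2h^{2k}/2$. ∎

*Proof of proposition 5.* We keep the notation from the proof of corollary 1, with $F$ uniform and $\lambda_n$ of order $h^{2k}$. Put $u=\hat m^{CS}_{n,D}-m$. The projection property and (18) give

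$$\|u\|_n^2+\lambda_nJ(u)\le\langle\hat m_n^S-m,u\rangle_\lambda=\langle S\epsilon,u\rangle_\lambda-\lambda_n\langle m^{(k)},u^{(k)}\rangle.$$

Let $u_0$ be the value of $u$ for $\epsilon=0$. It is non-random, and $\|u-u_0\|_\lambda\le\|S\epsilon\|_\lambda$. Hence $E\langle S\epsilon,u\rangle_\lambda\le E\|S\epsilon\|_\lambda^2$. Also $-J(u)-\langle m^{(k)},u^{(k)}\rangle\le J(m)/4$. Since $E\|u\|_\lambda^2=O(h^{2k})$, (16) allows us to pass to the $L_2$-norm. Uniformly on $\mathcal M$ we get

$$E\|u\|^2\le\lambda_nA/4+E\|S\epsilon\|_\lambda^2+o(h^{2k}).$$

The middle term is $\tau^2$ times the trace of the smoothing matrix, whose asymptotics are classical (see Speckman, 1985). The bound we need follows directly. Multiply $g\in\mathcal H_k$ by a fixed cut-off with values in $[0,1]$ that equals one on $[\eta,1-\eta]$ and vanishes near $0$ and $1$. By (15), this increases $\|g\|^2+\lambda_nJ(g)$ by at most a factor $1+o(1)$. Fourier inversion, the Cauchy–Schwarz inequality and (16) then give, uniformly for $x\in[\eta,1-\eta]$,

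$$\|K_x\|_\lambda^2\le\frac{1+o(1)}{2\pi}\int\frac{d\omega}{1+\lambda_n\omega^{2k}}=\{1+o(1)\}\lambda_n^{-1/(2k)}\frac{v_k}\pi,\qquad v_k=\frac{\pi/(2k)}{\sin\{\pi/(2k)\}}.$$

The other design points contribute $O(\eta h^{2k})$ in (18), and $\eta$ is arbitrary. Choose $\lambda_n=T^{-2k}$, where $T$ is the minimizer in (8) for $\beta=1/4$ and $V=v_k$. The maximal risk is then at most

$$\{1+o(1)\}\Gamma_n(d_kA),\qquad d_k=\tfrac14(v_k/p_k)^{2k}.$$

We have $d_1=9\pi^2/16$. For $k\ge2$ use $\log(1+y)\le y-y^2/2+y^3/3$, and $\log(y/\sin y)\le0.171y^2$ on $(0,\pi/4]$. These give

$$2k\log(1/p_k)\le3-\frac7{8k},\qquad2k\log v_k\le\frac{0.85}k.$$

So $d_k\le e^3/4<d_1$. By (5), $d_k/\gamma_k<18d_1<100$ for all $k$, and (4) completes the proof. ∎

It remains to prove the first two lemmas.

*Proof of lemma 1.* Estimate the component of $f$ in $\mathcal V$ by that of the observation. This costs at most $d$. By replacing this part of the observation with fresh noise, we obtain an observation of the component $f^\perp$ orthogonal to $\mathcal V$.

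Take a $1/L$-net of the ball of radius $L^d$ in $\mathcal V$. It shows that $f^\perp$ is within $2/L$ of one of at most $L^C$ translates of the sets $\Theta_j$. We may thus assume that $\mathcal V=\{0\}$, that there are at most $L^C$ sets, each of diameter at most $2L^d$, and that $\|f-f_0\|\le2/L$ for some $j$ and some $f_0\in\Theta_j$.

We split the observation $Y$ and select among estimates, as in Nemirovski (2000). Fix a small $s>0$. With an independent white noise $W$, the observations $Y'=Y+sW$ and $Y''=Y-W/s$ are independent. The extra randomization can be removed at the end by Jensen's inequality.

A convex set contains a translate of each of its contractions. So its minimax risk at noise variance $1+s^2$ is at most $1+s^2$ times that at variance one. For each $i$ we can therefore choose $\hat f_i(Y')$, with values in the closure of $\Theta_i$, whose maximal risk on $\Theta_i$ is at most $(1+s^2)\rho(\Theta_i)+1$.

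Under $f$, the log likelihood ratio of $f$ to $f_0$ based on $Y'$ is $N(v/2,v)$, with $v\le4/L^2$. So the ratio exceeds $1+s$ with probability at most $Ce^{-cL^2}$. Hence

$$E_f\|\hat f_j-f_0\|^2\le(1+s)\{(1+s^2)\rho(\Theta_j)+1\}+CL^{2d}e^{-cL^2}.$$

Let $\hat f$ be the $\hat f_i$ that minimizes $\|\hat f_i\|^2-2\langle Y'',\hat f_i\rangle$. Let $Z$ be the largest absolute value of the noise of $Y''$ in the unit directions of the differences $\hat f_i-\hat f_j$. Conditioning on $Y'$ shows that $EZ^2\le C\log L$. By the choice of $\hat f$,

$$\|\hat f-f\|^2-\|\hat f_j-f\|^2\le2Z\|\hat f-\hat f_j\|\le2Z(\|\hat f-f\|+\|\hat f_j-f\|).$$

So $\|\hat f-f\|\le\|\hat f_j-f_0\|+2/L+2Z$. Square this, using $(x+y)^2\le(1+s)x^2+(1+1/s)y^2$, and take $s$ small. ∎

*Proof of lemma 2.* As in Brown & Low (1996), model (1) is equivalent, by sufficiency, to observing $\bar m$ in white noise of level $\tau$. So the minimax risk for estimating $\bar m$ is $R_n^*(\bar{\mathcal M})$, where $\bar{\mathcal M}=\{\bar m:m\in\mathcal M\}$. By (10),

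$$R_n(\mathcal M)^{1/2}=R_n^*(\bar{\mathcal M})^{1/2}+O(1/n).$$

On $\mathcal N$ the norm $\|m'\|$ is bounded, so $\|m-\bar m\|/\tau=O(n^{-1/2})$. Apply lemma 1 twice, with $L=c\sqrt n$. First take $\Theta=\bar{\mathcal M}/\tau$, $\mathcal V=\bar{\mathcal P}$ and $\Theta_1=\mathcal N/\tau$. Then take $\Theta=\mathcal N/\tau$, $\mathcal V=\{0\}$ and $\Theta_1=\bar{\mathcal N}/\tau$. This shows that each of $R_n^*(\bar{\mathcal M})$ and $R_n^*(\mathcal N)$ is at most $1+\eta$ times the other, plus $O(n^{-1}\log n)$. Since $\eta$ is arbitrary, the lemma follows. ∎
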